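# On additive semicontinuity properties without linear scalarization in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classes of mappings from compact metric spaces into a separable Banach space ordered by a non-zero closed convex pointed cone. The classes must contain the continuous mappings, be stable under sums and continuous changes of variable, and guarantee efficient solutions. We determine the cones for which every such class has a non-zero continuous linear scalarization that is lower semicontinuous on all members with relatively compact image. They are the cones with non-empty interior relative to a closed subspace of finite codimension. For every other cone, including the positive cone of $L^p$, $1\le p<\infty$, we construct a class without such a scalarization.

**Keywords:** vector optimization, lower semicontinuity, efficient solutions, scalarization, discrepancy

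**MSC 2020:** 90C29, 90C48, 46B40

## Introduction

This paper concerns the limits of the Weierstrass theorem for mappings with values in a separable Banach space $Y$, ordered by a non-zero closed convex pointed cone $\Lambda$. Several notions of lower semicontinuity are available in this setting (see [4, 12]), as are general existence theorems (see [2, 6, 10, 13]). Kogut, Manzo and Nechay [8] introduced $\Lambda_\tau$-lower semicontinuity in order to obtain efficient solutions without scalarization and without assuming $\operatorname{Int}\Lambda\neq\emptyset$. They also observed two drawbacks: their property is preserved neither by sums [8, Example 4] nor by restrictions [8, Remark 6].

We ask whether these drawbacks are the price of avoiding scalarization. Call a class of mappings on compact metric spaces a *Weierstrass class* if it contains the continuous mappings, is stable under sums and continuous changes of variable, and consists of mappings that have efficient solutions. Call $\Lambda$ *thick* if it has non-empty interior relative to a closed subspace of finite codimension that contains it. We prove the following alternative.

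- If $\Lambda$ is thick, then for every Weierstrass class there is a positive functional $\lambda\ne0$ such that $\lambda\circ F$ is lower semicontinuous for all members $F$ with relatively compact image.
- If $\Lambda$ is not thick, then some Weierstrass class has a member $F:[0,1]\to Y$ with relatively compact image on which no non-zero continuous linear functional attains its infimum. This class contains all lower semicontinuous mappings and is closed under uniform limits.

The second assertion is the main contribution. Its core is a strictly increasing Lipschitz function on $Y$ with a sequence of periods that tends to zero and spans a dense subspace. The closest earlier constructions known to us are the exotic additive subgroups of normed spaces [1], from which we borrow the use of lattices with short generators and deep holes. Here the group must also be compatible with a prescribed cone. To achieve this for all non-thick cones we use the counterexample of Newman, Neiman and Nikolov [11] to Beck's three permutations conjecture.

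Section 1 fixes the notation, and Section 2 states the problem. In Section 3 we compare Weierstrass classes with the class of [8] and treat thick cones. Section 4 introduces lower semicontinuity with respect to a semigroup, and Section 5 constructs the semigroup we need. The last section contains the existence theorem and the main result.

## 1 Preliminaries and notation

Throughout, $Y$ is a separable real Banach space with closed unit ball $B_Y$, and $\Lambda\ne\{0\}$ is a closed convex cone with $\Lambda\cap-\Lambda=\{0\}$. We write $y\prec z$ if $z-y\in\Lambda\setminus\{0\}$. For $A\subset Y$, the set $\Lambda\text{-Min}(A)$ consists of those $a\in A$ for which no $y\in A$ satisfies $y\prec a$. The additive group generated by $A$ is $\operatorname{gp}(A)$, and
$$\Lambda^*=\{\lambda\in Y^*\mid\lambda\ge0\text{ on }\Lambda\}.$$

A function $\varphi:Y\to\mathbb R$ is *strictly increasing* if $y\prec z$ implies $\varphi(y)<\varphi(z)$. A vector $v$ is a *period* of $\varphi$ if $\varphi(y+v)=\varphi(y)$ for all $y$. A mapping into $Y$ is *precompact* if its image is relatively norm compact.

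**Definition 1.** The cone $\Lambda$ is *thick* if $Y_0=\Lambda-\Lambda$ is a closed subspace of finite codimension and $\Lambda$ has non-empty interior in $Y_0$.

In finite dimensions every cone is thick. A cone with $\Lambda-\Lambda=Y$ is thick exactly when $\operatorname{Int}\Lambda\ne\emptyset$. Hence the natural cones of $c_0$, $\ell^p$ and $L^p(\Omega)$ are not thick, where $1\le p<\infty$ and $\Omega\subset\mathbb R^n$ is a non-empty bounded open set.

The next lemma is essentially known from the theory of compactly epi-Lipschitzian sets [3].

**Lemma 1.** *If $\Lambda$ is not thick, there is a weak\* null sequence of norm-one functionals $\lambda_n\in\Lambda^*$, each strictly positive on $\Lambda\setminus\{0\}$.*

*Proof.* Suppose first that $\Lambda^*$ contains no weak\* null sequence of norm-one functionals. The dual ball is weak\* metrizable, so there are $y_1,\dots,y_m$ with $\|\lambda\|\le\max_i|\lambda(y_i)|$ on $\Lambda^*$. Put $C=\operatorname{conv}\{\pm y_i\}$. Separation from the closed convex set $C+\Lambda$ shows that $B_Y\subset C+\Lambda$. Hence $Y_0$ has finite codimension and
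$$B_Y\cap Y_0\subset(C\cap Y_0)+\Lambda .$$
The bounded finite-dimensional set $C\cap Y_0$ lies in the convex hull of finitely many points $p_i-p_i'$ with $p_i,p_i'\in\Lambda$. For $u=\sum p_i'$ we get $u+(B_Y\cap Y_0)\subset\Lambda$. Since $\Lambda$ is closed, the same holds with $\operatorname{cl}(B_Y\cap Y_0)$. So $Y_0$ is closed and $\Lambda$ is thick, a contradiction.

Thus such a sequence $\{\lambda_n\}$ exists. If $\{\mu_k\}$ is weak\* dense in the unit ball of $\Lambda^*$, then $\mu=\sum2^{-k}\mu_k$ is strictly positive on $\Lambda\setminus\{0\}$. It remains to normalize $\lambda_n+\mu/n$. ∎

We shall use the following result.

**Theorem 1** (Johnson and Rosenthal [7]). *Every weak\* null sequence of norm-one functionals on a separable Banach space $Y$ has a subsequence $\{\lambda_n\}$ such that $Y/\bigcap_n\ker\lambda_n$ has a Schauder basis whose coefficient functionals are induced by the $\lambda_n$.*

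## 2 The statement of the problem

Let $K$ be a non-empty compact metric space and let $F:K\to Y$. Following [8], the set of $\Lambda_s$-efficient solutions is
$$\operatorname{Sol}(K;F;\Lambda)=\{x\in K\mid F(x)\in\Lambda\text{-Min}(\operatorname{cl}F(K))\}.$$
The $\Lambda_w$-efficient solutions are defined with the weak closure. For precompact $F$ the two notions coincide.

Let $L(F,x)$ be the set of all norm limits of sequences $F(x_k)$ with $x_k\to x$. We recall two semicontinuity properties.

(1) $F$ is *lower semicontinuous* (lsc) [12] if $\operatorname{dist}(F(x_k)-F(x),\Lambda)\to0$ whenever $x_k\to x$.

(2) For precompact $F$, the definition of [8] takes the following form. Put $M_x=L(F,x)\cap\Lambda\text{-Min}(\operatorname{cl}F(K))$. Then $F$ is *$\Lambda_s$-lsc* if $F(x)\in M_x$ whenever $M_x\neq\emptyset$, and $F(x)\in\Lambda\text{-Min}(L(F,x))$ at all other points.

**Definition 2.** A class $\mathcal W$ of mappings $F:K\to Y$, where $K$ ranges over the non-empty compact metric spaces, is a *Weierstrass class* if:

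- (W1) it contains all continuous mappings;
- (W2) it contains the sum of any two members with the same domain;
- (W3) it contains $F\circ g$ whenever $F:K\to Y$ is a member and $g:K'\to K$ is continuous;
- (W4) $\operatorname{Sol}(K;F;\Lambda)\ne\emptyset$ for every member $F:K\to Y$.

Condition (W3) includes restriction to non-empty closed subsets.

**Definition 3.** A class $\mathcal W$ is *linearly scalarizable* if there is $\lambda\in\Lambda^*\setminus\{0\}$ such that $\lambda\circ F$ is lower semicontinuous for every precompact $F\in\mathcal W$.

**Example 1.** Let $P\supset\Lambda$ be a closed convex cone with $P\cap-\Lambda=\{0\}$. The mappings that are lsc with respect to $P$ form a Weierstrass class (this is also a special case of Theorem 4). Since $P$ lies in a closed half-space, the class is linearly scalarizable.

Our question is for which cones $\Lambda$ every Weierstrass class is linearly scalarizable.

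## 3 Jumps of vector-valued mappings

For a Weierstrass class $\mathcal W$ we define its set of *jumps* by
$$J(\mathcal W)=\{y-F(x)\mid F\in\mathcal W,\ x\in\operatorname{Dom}F,\ y\in L(F,x)\}.$$
Let $S=\{0\}\cup\{1/k\mid k\in\mathbb N\}$. For $j\in Y$ define $E_j:S\to Y$ by $E_j(0)=0$ and $E_j(s)=j$ for $s\ne0$.

**Lemma 2.** *We have $j\in J(\mathcal W)$ if and only if $E_j\in\mathcal W$. In particular, $J(\mathcal W)$ is stable under addition.*

*Proof.* Let $F\in\mathcal W$, $x_k\to x$ and $F(x_k)\to F(x)+j$. Put $g(1/k)=x_k$ and $g(0)=x$. Both $g$ and $E_j-F\circ g$ are continuous, so $E_j\in\mathcal W$. Conversely, $j$ is a jump of $E_j$ at $0$. Finally, $E_j+E_{j'}=E_{j+j'}$. ∎

**Lemma 3.** *For every Weierstrass class, $\operatorname{conv}J(\mathcal W)\cap-\Lambda=\{0\}$.*

*Proof.* Suppose that a convex combination of jumps satisfies $\sum_{i=1}^mt_ij_i=-\ell$ with $\ell\succ0$. Put $u_i=j_i+\ell$, so that $\sum t_iu_i=0$. Consider the compact set
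$$B=\Big\{\sum_i s_iu_i\ \Big|\ s_i\ge0,\ \sum_is_i=m\Big\}.$$
If $b=\sum s_iu_i\in B$, then $s_k\ge1$ for some $k$, and
$$b-u_k=\sum_i(s_i+t_i)u_i-u_k\in B. \tag{1}$$
On $K=B\times\{1,\dots,m\}\times S$ define
$$F(b,i,s)=b+s\ell+E_{j_i}(s).$$
The last term equals $\sum_kE_{j_k}\circ g_k$, where $g_k(b,i,s)$ is $s$ for $i=k$ and $0$ otherwise. Hence $F\in\mathcal W$.

A point with $s\neq0$ is not efficient, because $s$ can be replaced by a smaller non-zero element of $S$. For $s=0$ take $k$ from (1). Then
$$F(b-u_k,k,\tfrac12)=b-\tfrac12\ell\prec b=F(b,i,0).$$
This contradicts (W4). ∎

We can now show that the drawbacks of $\Lambda_s$-lower semicontinuity cannot be removed by enlarging that class. Shrinking it leads back to classical lower semicontinuity.

**Proposition 1.** *Let $\mathcal W$ be a Weierstrass class.*

*(a) If $\dim Y\ge2$, then some precompact $\Lambda_s$-lsc mapping is not in $\mathcal W$.*

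*(b) If all precompact members of $\mathcal W$ are $\Lambda_s$-lsc, then they are all lsc.*

*Proof.* (a) The unit sphere is connected, so there is $v\notin\Lambda\cup-\Lambda$. For small $\ell\succ0$ the vectors $j_\pm=\pm v-\ell$ also lie outside $\Lambda\cup-\Lambda$. The two values of each mapping $E_{j_\pm}$ are incomparable, so both mappings are $\Lambda_s$-lsc. Since $\frac12(j_++j_-)=-\ell$, Lemmas 2 and 3 exclude one of them from $\mathcal W$.

(b) It suffices to show that $J(\mathcal W)\subset\Lambda$. Let $j\in J(\mathcal W)\setminus\Lambda$, and take $\ell\succ0$ so small that $j+\ell\notin\Lambda$. Extend $E_j$ to $S\cup\{2\}$ by $F(2)=-\ell$. Then $F\in\mathcal W$ by Lemma 2 and (W1)–(W3). In the image $\{0,j,-\ell\}$, the point $j\in L(F,0)$ is minimal and $F(0)=0$ is not. So $F$ is not $\Lambda_s$-lsc. ∎

**Theorem 2.** *If $\Lambda$ is thick, then every Weierstrass class is linearly scalarizable.*

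*Proof.* Let $P$ be the convex cone generated by $J(\mathcal W)\cup\Lambda$. By Lemma 3 and pointedness, $P\cap-\Lambda=\{0\}$, so $P\ne Y$. Let $\pi:Y\to Y/Y_0$ be the quotient map.

If $\pi(P)\ne Y/Y_0$, finite-dimensional separation gives $\lambda\in Y^*\setminus\{0\}$ with $\lambda\ge0$ on $P$. Otherwise choose $p_i\in P$ whose images form a basis of $Y/Y_0$. Then $\Lambda+\sum_i\mathbb R_+p_i\subset P$ has interior points in $Y$, and separation again gives such a $\lambda$.

Thus $\lambda\in\Lambda^*$, and $\lambda(F(x))\le\lambda(y)$ for all $F\in\mathcal W$ and $y\in L(F,x)$. For precompact $F$ this is the lower semicontinuity of $\lambda\circ F$. ∎

## 4 $\Sigma$-lower semicontinuity property

To go beyond Example 1 we keep the additivity of the enlarged cone and give up its convexity.

**Definition 4.** A closed set $\Sigma\subset Y$ is an *admissible semigroup* if
$$\Sigma+\Sigma\subset\Sigma,\qquad\Lambda\subset\Sigma,\qquad\Sigma\cap-\Lambda=\{0\}.$$
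A mapping $F$ is *$\Sigma$-lsc* if $\operatorname{dist}(F(x_k)-F(x),\Sigma)\to0$ whenever $x_k\to x$. We denote by $\mathcal L(\Sigma)$ the class of $\Sigma$-lsc mappings on non-empty compact metric spaces.

The function $\operatorname{dist}(\cdot,\Sigma)$ is subadditive and Lipschitz. Hence $\mathcal L(\Sigma)$ satisfies (W1)–(W3) and is closed under uniform limits. It also contains all lsc mappings. The following converse shows that semigroups are the natural parameter.

**Proposition 2.** *Suppose that a Weierstrass class $\mathcal W$ contains all lsc mappings and is closed under uniform limits. Then $\Sigma=J(\mathcal W)$ is an admissible semigroup, and all precompact members of $\mathcal W$ are $\Sigma$-lsc.*

*Proof.* The mapping $E_\ell$ is lsc for $\ell\in\Lambda$, and $E_{j_n}\to E_j$ uniformly when $j_n\to j$. So Lemmas 2 and 3 give admissibility. If $F\in\mathcal W$ is precompact and $x_k\to x$, the sequence $F(x_k)-F(x)$ is relatively compact and all its cluster points lie in $\Sigma$. ∎

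The next lemma is a standard construction of a utility function (compare [9]).

**Lemma 4.** *For every admissible semigroup $\Sigma$ there is a strictly increasing $1$-Lipschitz function $\varphi:Y\to[0,1]$ such that $\varphi(y+\sigma)\ge\varphi(y)$ for all $y\in Y$ and $\sigma\in\Sigma$.*

*Proof.* Let $\{y_k\}$ be dense in $Y$. Put
$$\rho(z)=\min\{1,\operatorname{dist}(z,\Sigma)\},\qquad\varphi(y)=\sum_{k\ge1}2^{-k}\rho(y_k-y).$$
Since $\Sigma+\sigma\subset\Sigma$, we have $\rho(z-\sigma)\ge\rho(z)$, which gives the required inequality. If $\ell\succ0$, then $\rho(-\ell)>0=\rho(0)$. Hence $\rho(y_k-y-\ell)>\rho(y_k-y)$ when $y_k$ is close to $y$, and so $\varphi(y+\ell)>\varphi(y)$. ∎

Every element of $\Sigma\cap-\Sigma$ is a period of $\varphi$. We want small periods that span a dense subspace. In $L^2$ a function with such periods can be written down explicitly.

**Example 2.** Let $Y=L^2(\Omega)$ with its natural cone. Partition $\Omega$ into sets $\Omega_{m,i}$ of positive measure, where $m\ge0$ and $1\le i\le4^m$. Let $e_{m,i}$ be their normalized indicator functions, and put
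$$\varphi(y)=\sum_{m,i}4^{-m}h\big(2^m\langle y,e_{m,i}\rangle\big),\qquad h(t)=t-\sin t.$$
Since $0\le h'(t)\le|t|$, the series converges and
$$|\varphi(y)-\varphi(z)|\le(\|y\|+\|z\|)\|y-z\|.$$
The function $\varphi$ is strictly increasing because $h$ is. Every vector orthogonal to all $e_{m,i}$ is a period, and so is each of the vectors
$$2\pi\,2^{-m}(e_{m,1}-2e_{m+1,i}),\qquad m\ge0,\quad 1\le i\le4^{m+1}. \tag{2}$$
If $f$ is orthogonal to all these periods, then $\langle f,e_{m,i}\rangle=2^{-m}\langle f,e_{0,1}\rangle$. Bessel's inequality forces these coefficients to vanish, so $f=0$.

Interlace the vectors (2) with the vectors $2^{-k}b_k$, where $\{b_k\}$ is an orthonormal basis of $\{e_{m,i}\}^\perp$. This gives a sequence of periods $v_n$ with dense span and $\|v_n\|=O(n^{-1/2})$.

## 5 Admissible semigroups for cones that are not thick

We start with the three permutations theorem of Newman, Neiman and Nikolov [11], whose proof was simplified by Franks [5]. We need it for arbitrary odd integers in place of signs, so we include a proof along their lines.

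Let $U=(\mathbb Z/3)^m$. For $r\in\mathbb Z/3$, let $<_r$ be the lexicographic order on $U$ in which the letters are ordered as $r,\,r+1,\,r+2$.

**Lemma 5.** *For any odd integers $c_u$, $u\in U$, there are $r$ and an initial segment $I$ of $<_r$ such that $|\sum_{u\in I}c_u|\ge m/7$.*

*Proof.* Let $\Delta$ be the largest of these absolute values. For a word $v$ of length at most $m$, let $s(v)$ be the sum of the $c_u$ over all $u$ that begin with $v$. This sum is odd, hence non-zero.

Let $v$ have length less than $m$, and write $s_i=s(vi)$. We claim that for some letter $i$,
$$s_{i-1}-s_{i+1}+|s(v)|-|s_i|\ge2. \tag{3}$$
If $s(v)>0$, the left side equals $2\min\{s_{i-1},\,s_{i-1}+s_i\}$. A cyclic sequence of integers with positive sum has a rotation whose partial sums are all positive: start after the last minimum of the partial sums. This gives (3). If $s(v)<0$, the left side equals $2\min\{-s_{i+1},\,-s_{i+1}-s_i\}$, and we apply the same argument to the numbers $-s_i$ in reverse order.

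Starting from the empty word, choose letters according to (3) until a word $u^*\in U$ is reached. The letter $i-1$ precedes $i$ in two of the three orders, and $i+1$ precedes $i$ in one. Moreover,
$$2s_{i-1}+s_{i+1}=\tfrac32\big(s(v)-s_i\big)+\tfrac12(s_{i-1}-s_{i+1}).$$
Summing over the $m$ steps and using (3), we obtain
$$\begin{aligned}3\Delta\ge\sum_r\sum_{u<_ru^*}c_u&\ge\tfrac32\big(s(\emptyset)-c_{u^*}\big)+m-\tfrac12\big(|s(\emptyset)|-|c_{u^*}|\big)\\&\ge m-2|s(\emptyset)|-|c_{u^*}|.\end{aligned}$$
Since $|s(\emptyset)|\le\Delta$ and $|c_{u^*}|\le2\Delta$, it follows that $m\le7\Delta$. ∎

In the next three lemmas, $Z$ is a Banach space with a Schauder basis $\{e_n\}_{n\ge1}$. The coordinates of $z$ are denoted by $z_n$, and $P_I$ is the projection onto an interval $I$ of coordinates. After an equivalent renorming and a positive rescaling of the basis, we may assume that $\|e_n\|=1$ and $\|P_I\|\le1$. Put
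$$Z_+=\{z\mid z_n\ge0\ \ \forall n\},\qquad q(z)=\inf\{\|y\|\mid y\in z+Z_+\}.$$
The function $q$ is positively homogeneous and $1$-Lipschitz, and
$$z_n\le q(z),\qquad q(P_Iz)\le q(z). \tag{4}$$

The first step produces groups with short generators and a hole that is deep with respect to $q$.

**Lemma 6.** *For every $\delta\in(0,1)$ there is an integer $d$ with the following property. For every $N$ there is a family of at most $d$ finitely supported vectors $w_i$, supported in $(N,\infty)$, such that $\|w_i\|\le\delta$ and*
$$q\Big(\sum_ic_iw_i\Big)\ge4\quad\text{for all odd integers }c_i. \tag{5}$$

*Proof.* Take an integer $m\ge1344/\delta^2$, and put $n=3^m$ and $d=6n$. Consider first
$$w_i=\tfrac\delta2(e_{N+2i-1}-e_{N+2i}),\qquad 1\le i\le d.$$
If these vectors satisfy (5), we are done. Otherwise there are odd integers $c_i$ and a vector $y\in\sum c_iw_i+Z_+$ with $\|y\|<4$. In each pair of indices $N+2i-1,\,N+2i$, one coordinate of $y$ is at least $\delta/2$.

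This gives $d$ indices. Split them into six consecutive groups of size $n$, labelled by $(r,\varepsilon)\in\mathbb Z/3\times\{\pm1\}$. Write the indices of a group as
$$a(r,\varepsilon,1)<\dots<a(r,\varepsilon,n).$$
For $u\in U$, let $p_r(u)\in\{1,\dots,n\}$ be its position in the order $<_r$. Define a new family by
$$w'_u=\frac{\delta}{24}\sum_{r,\varepsilon}\varepsilon\,P_{[a(r,\varepsilon,p_r(u)),\;a(r,\varepsilon,n)]}\,y .$$
Then $\|w'_u\|\le\delta$. For arbitrary odd integers $c_u$, the coordinate of $\sum_uc_uw'_u$ with index $a(r,\varepsilon,j)$ equals
$$\frac{\delta}{24}\;y_{a(r,\varepsilon,j)}\;\varepsilon\sum_{p_r(u)\le j}c_u .$$
By Lemma 5, for suitable $r,\varepsilon,j$ this number is at least $\frac\delta{24}\cdot\frac\delta2\cdot\frac m7\ge4$. By (4), the new family satisfies (5). ∎

The second step combines finitely many holes. Real combinations of the new generators approximate a given basis vector, whereas integer combinations cannot move in its direction without producing a large tail.

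**Lemma 7.** *Let $\delta\in(0,1)$ and $1\le k\le N$. There is a finite set $W$ of finitely supported vectors of norm at most $\delta$ such that:*

*(a) $\operatorname{dist}(e_k,\operatorname{span}W)\le2\delta$;*

*(b) if $\gamma\in\operatorname{gp}(W)$ and $q(P_{(N,\infty)}\gamma)<1$, then $\|P_{[1,N]}\gamma\|\le\delta$.*

*Proof.* Take $d$ from Lemma 6, and let $T=\{t\mid\delta\le|t|\le1/\delta\}$. Choose $\tau_1,\dots,\tau_M\in T$ such that every $t\in T$ satisfies $|t/\tau_g-1|\le1/d$ for some $g$.

Applying Lemma 6 successively, we find families $W_1,\dots,W_M$ supported in pairwise disjoint finite intervals $I_g\subset(N+2,\infty)$. Let $h_g$ be half the sum of the family $W_g$. Then $\|h_g\|\le d$, and (5) gives
$$q(h_g+\gamma)\ge2\qquad\forall\gamma\in\operatorname{gp}(W_g). \tag{6}$$
Put
$$z=e_k+\delta(e_{N+1}-e_{N+2})+\sum_g\frac{h_g}{\tau_g},\qquad W=\Big\{\frac{\delta z}{\|z\|}\Big\}\cup\bigcup_gW_g.$$
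The span of $W$ contains $e_k+\delta(e_{N+1}-e_{N+2})$, which proves (a).

Every $\gamma\in\operatorname{gp}(W)$ has the form $tz+\sum_g\gamma_g$ with $t\in\mathbb R$ and $\gamma_g\in\operatorname{gp}(W_g)$. In particular, $P_{[1,N]}\gamma=te_k$. If $|t|>1/\delta$, one of the coordinates of $\gamma$ with index $N+1$ or $N+2$ exceeds $1$. If $t\in T$, then (6) gives, for a suitable $g$,
$$q(P_{I_g}\gamma)=q\Big(\frac t{\tau_g}h_g+\gamma_g\Big)\ge2-\Big|\frac t{\tau_g}-1\Big|\,\|h_g\|\ge1.$$
In both cases $q(P_{(N,\infty)}\gamma)\ge1$ by (4). This proves (b). ∎

**Lemma 8.** *There is a null sequence in $Z$ with dense linear span such that the group $\Gamma$ it generates satisfies $q(e_1+\gamma)\ge\frac12$ for all $\gamma\in\Gamma$.*

*Proof.* Let $\{k_n\}$ take every positive integer value infinitely often, and let $\delta_n=2^{-n-1}$. Given $W_1,\dots,W_{n-1}$, choose $N_n\ge k_n$ such that these sets are supported in $[1,N_n]$. Let $W_n$ be the set given by Lemma 7 for $\delta_n,k_n,N_n$. Listing $W_1,W_2,\dots$ in turn gives a null sequence. Its span is dense by (a).

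Put $\Gamma_0=\{0\}$ and $\Gamma_n=\operatorname{gp}(W_1\cup\dots\cup W_n)$. We prove by induction that
$$q(e_1+\gamma)\ge1-\sum_{i=1}^n\delta_i\qquad\forall\gamma\in\Gamma_n.$$
For $n=0$ this follows from (4). Let $\gamma=\gamma'+\gamma''$ with $\gamma'\in\Gamma_{n-1}$ and $\gamma''\in\operatorname{gp}(W_n)$. We may assume $q(e_1+\gamma)<1$. Since $e_1+\gamma'$ is supported in $[1,N_n]$, (4) gives $q(P_{(N_n,\infty)}\gamma'')<1$. By (4) and (b),
$$q(e_1+\gamma)\ge q\big(e_1+\gamma'+P_{[1,N_n]}\gamma''\big)\ge q(e_1+\gamma')-\delta_n.$$
This completes the induction. Finally, $\sum_i\delta_i=\frac12$. ∎

**Theorem 3.** *If $\Lambda$ is not thick, there are an admissible semigroup $\Sigma\subset Y$ and a null sequence $\{v_n\}\subset\Sigma\cap-\Sigma$ whose linear span is dense in $Y$.*

*Proof.* Lemma 1 and Theorem 1 give a bounded linear surjection $Q:Y\to Z$, where $Z$ has a basis, such that all coordinates of $Q\ell$ are positive for every $\ell\succ0$. Take $\Gamma$ from Lemma 8 and put
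$$\Sigma=Q^{-1}\big(\operatorname{cl}(\Gamma+Z_+)\big).$$
This is a closed semigroup containing $\Lambda$ and the group $Q^{-1}(\Gamma)$.

Suppose that $-\ell\in\Sigma$ for some $\ell\succ0$. For a large integer $k$ we have $kQ\ell-e_1\in Z_+$. Therefore
$$-e_1=-kQ\ell+(kQ\ell-e_1)\in\operatorname{cl}(\Gamma+Z_+).$$
But $\operatorname{dist}(-e_1,\Gamma+Z_+)=\inf_{\gamma\in\Gamma}q(e_1+\gamma)\ge\frac12$. So $\Sigma$ is admissible.

By the open mapping theorem, the sequence of Lemma 8 lifts to a null sequence in $Y$. Interlace it with a null sequence whose span is dense in $\ker Q$. The resulting sequence lies in $Q^{-1}(\Gamma)$ and has dense span in $Y$. ∎

## 6 Existence of efficient solutions without linear scalarization

We first prove the existence theorem for $\Sigma$-lsc mappings. It needs neither interior points of $\Lambda$ nor the D-property used in [8].

**Theorem 4.** *Let $\Sigma$ be an admissible semigroup. Every $\Sigma$-lsc mapping on a non-empty compact metric space has a $\Lambda_s$-efficient solution, so $\mathcal L(\Sigma)$ is a Weierstrass class. Solutions also exist on non-empty bounded weakly closed subsets of reflexive spaces, provided Definition 4 holds for weakly convergent sequences.*

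*Proof.* Denote the domain by $K$, and take $\varphi$ from Lemma 4. We have
$$\varphi(F(x_k))\ge\varphi(F(x))-\operatorname{dist}(F(x_k)-F(x),\Sigma).$$
In both settings, therefore, $\varphi\circ F$ is sequentially lower semicontinuous on a sequentially compact set. Let $x_0$ be a minimizer. By continuity, $\varphi\ge\varphi(F(x_0))$ on $\operatorname{cl}F(K)$. Since $\varphi$ is strictly increasing, no $y\in\operatorname{cl}F(K)$ satisfies $y\prec F(x_0)$. ∎

We now state the main result.

**Theorem 5.** *Let $Y$ be a separable Banach space, and let $\Lambda\ne\{0\}$ be a closed convex pointed cone in $Y$. The following assertions are equivalent.*

*(i) $\Lambda$ is not thick.*

*(ii) Some continuous strictly increasing function on $Y$ has a null sequence of periods with dense linear span.*

*(iii) There is a Weierstrass class, containing all lsc mappings and closed under uniform limits, with a precompact member $F:[0,1]\to Y$ such that $\lambda\circ F$ has no minimizer for any $\lambda\in Y^*\setminus\{0\}$.*

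*(iv) Some Weierstrass class is not linearly scalarizable.*

*When they hold, the function in (ii) can be taken Lipschitz. The mapping in (iii) can be chosen with the following additional property: if $\psi:Y\to\mathbb R$ is continuous and quasi-convex, and $\psi\circ(F+y)$ is lower semicontinuous for every $y\in Y$, then $\psi$ is constant.*

*Proof.* (i)⇒(ii), with a Lipschitz function, follows from Theorem 3 and Lemma 4.

(ii)⇒(iii). Let $\varphi$ and $\{v_n\}$ be as in (ii). The set
$$\Sigma=\{\sigma\mid\varphi(y+\sigma)\ge\varphi(y)\ \ \forall y\in Y\}$$
is an admissible semigroup containing all $\pm v_n$. We use the class $\mathcal L(\Sigma)$.

List the vectors $\pm v_n$ as a null sequence $\{a_k\}$, and put $A=\{0\}\cup\{a_k\mid k\in\mathbb N\}$. Choose pairwise disjoint countable sets $D_k\subset[0,1]\setminus S$, each dense in $[0,1]$. Let $F_0=a_k$ on $D_k$ and $F_0=0$ elsewhere. Since $A-A\subset\Sigma$, the mapping $F_0$ is $\Sigma$-lsc.

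Define $G(0)=0$ and $G(1/k)=a_k$, and interpolate affinely between consecutive points. Then $G$ is continuous on $[0,1]$, so
$$F(x)=F_0(x)+\big(1-\operatorname{dist}(x,S)\big)G(x)$$
is a precompact member of $\mathcal L(\Sigma)$.

Let $\lambda\ne0$. The set $A$ is compact and symmetric and has dense span. Hence $\mu=\min_A\lambda$ is negative and is attained at some $a_k$. On $S$ we have $\lambda(F(x))\ge\mu>2\mu$. Outside $S$,
$$\lambda(F(x))\ge\mu+\big(1-\operatorname{dist}(x,S)\big)\mu>2\mu.$$
On the other hand, $\lambda(F(x))\to2\mu$ as $x\to1/k$ within $D_k$. So the infimum is not attained.

Now let $\psi$ be as in the last assertion. Since $F(0)=0$ and $a_k\in L(F,0)$, we have $\psi(y+a_k)\ge\psi(y)$ for all $y$ and $k$. By symmetry, each $a_k$ is a period of $\psi$. Quasi-convexity then gives $\psi(y+ta_k)\le\psi(y)$ for all $y$ and all real $t$, and hence equality. Thus $\psi$ is invariant under a dense subspace, and so it is constant.

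(iii)⇒(iv) holds because a lower semicontinuous function on $[0,1]$ has a minimizer. Finally, (iv)⇒(i) is Theorem 2. ∎

**Remark 1.** Let $F$ be the mapping in (iii), and let $H:[0,1]\to Y$ be any lsc mapping. Then $F+H$ has a $\Lambda_s$-efficient solution on every non-empty closed subset of $[0,1]$. If $H$ is precompact, these solutions are also $\Lambda_w$-efficient. This applies in particular to $Y=L^p(\Omega)$, $1\le p<\infty$.

**Remark 2.** Assertion (iii) cannot be strengthened to exclude all nonlinear scalarizations. By Proposition 2 and Lemma 4, every Weierstrass class that contains the lsc mappings and is closed under uniform limits admits a strictly increasing Lipschitz function $\varphi$ such that $\varphi\circ F$ is lower semicontinuous for all its precompact members.

**Remark 3.** In a Hilbert space the periods in (ii) must satisfy $\sum\|v_n\|^2=\infty$, so the exponent $1/2$ in Example 2 is optimal. Indeed, suppose that the series converges, and put $\Gamma=\operatorname{gp}\{v_n\}$. In a finite combination $\sum t_nv_n$, round the coefficients with $n>N$ to neighbouring integers, independently at random and preserving their means. Each variance is at most $1/4$. Hence the combination lies within distance $\frac12\big(\sum_{n>N}\|v_n\|^2\big)^{1/2}$ of
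$$\Gamma+\Big\{\sum_{n\le N}s_nv_n\ \Big|\ 0\le s_n\le1\Big\}.$$
It follows that the complete metric group $Y/\operatorname{cl}\Gamma$ is totally bounded, hence compact. A continuous function with periods $v_n$ then attains its minimum on $Y$, so it cannot be strictly increasing.
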